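# On residual network extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box attacks recover the weights of ReLU networks in practice, but proofs that they do so in polynomial time have been confined to very shallow models. We give such a proof for residual networks of arbitrary depth. If the residual branches are contractive, the weights are generic, and the output dimension is at least the rank of each branch, then a deterministic algorithm reconstructs the network exactly from value queries. Its running time is polynomial in the depth, the widths and the bit length of the weights. An exponentially small perturbation ensures genericity, so the network may have exponentially many linear pieces along a single line. For wide blocks, one output suffices when the branches are small compared with the angles between neurons. Finally, we show that exact extraction is NP-hard without contraction, and also without the rank and angle conditions.

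## 1 Introduction

Model extraction asks for a neural network to be reconstructed from its outputs on chosen inputs. For ReLU networks, the standard approach locates the surfaces on which neurons switch and reads the weights from the way these surfaces bend [3, 11]. Rolnick and Körding [11] outlined how this might extend to residual networks, without a guarantee. Daniely and Granot [8] proved a polynomial bound for a class of three-layer networks. Whether residual networks can be extracted in time polynomial in their depth has, to our knowledge, remained open.

There are two obstacles. A line may cross exponentially many switching surfaces, so one cannot list them and then select those of the first block. Moreover, removing a residual block requires its outgoing weights, and these act on the output only through the unknown remainder of the network.

We address both by using the fact that skip connections join every neuron directly to the output and to every later block. For generic weights, every switch is therefore visible, and every surface bends at every earlier surface it meets. Following bends leads to one first-block hyperplane in fewer steps than there are blocks. Along that hyperplane, the gradient and its jump obey a linear relation that depends only on the first block. Bisecting on this relation finds the other first-block hyperplanes while passing over the deeper switches.

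Our contributions are the following:

- We prove the Residual Extraction Theorem, which gives exact polynomial-time recovery at every depth. It covers generic contractive flows with blocks of any width, and scalar networks with one neuron per block; see Theorem 3.1.
- We show that randomizing polynomially many low-order bits makes a network generic; see Section 3.1.
- We extract scalar networks with wide blocks when the branches are small, as happens under $1/n$ scaling at large depth $n$; see Section 4.1.
- We prove that the hypotheses cannot simply be removed; see Section 4.2.

Appendix A verifies that the running times hold in the bit model.

## 2 Related work

**Provable Extraction.** Milli et al. [10] recover one hidden layer with independent weights, and Chen, Klivans and Meka [5] learn any such layer approximately under Gaussian inputs. The closest guarantee to ours is that of Daniely and Granot [8]. They extract three-layer networks exactly after an exponentially small perturbation, assuming that the first layer is no wider than the input and that the top layer has nonzero partial derivatives. Like them, we recognize first-layer neurons by their flatness, absorb sign ambiguities into affine maps, and query later layers through a recovered one. Tang et al. [14] learn input-convex polynomial networks from queries in time polynomial for fixed depth.

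**Reverse Engineering of Deep Networks.** Rolnick and Körding [11] recover deep networks from bent hyperplanes, assuming that the surfaces of connected neurons intersect. Their procedure lists all switches on sampled lines. The cryptanalytic attacks [2, 3] also begin by collecting switches, and their efficiency is supported by heuristic arguments and experiments. We take from [11] the observation that bends reveal the order of layers.

**Residual Architectures.** Contractive branches, and their inversion by fixed-point iteration, underlie invertible residual networks [1]. Blocks with one neuron were studied by Lin and Jegelka [9]. Wang et al. [16] learn a single residual unit, and Dahlgren, Marchetti and Kohn [6] prove generic identifiability for polynomial activations. We verify our genericity conditions using the expansion of a residual tower in its branch scale, due to Dherin and Munn [7].

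**Hardness.** Worst-case ReLU networks of constant depth are cryptographically hard to learn from queries [4]. Soltanalian [13] shows that exact verification remains hard under parameter noise. Our lower bounds use a similar noise-tolerant encoding of satisfiability.

## 3 The residual extraction theorem

We study networks of the form

$$f=\bar D\circ T_n\circ\dots\circ T_1,\qquad T_l(x)=x+\bar V_l\,\sigma(\bar W_lx+\bar b_l),\tag{1}$$

where

- $T_l$ is a *residual block* on $\mathbb R^d$, $d\ge2$, with $m_l\ge1$ neurons and activation $\sigma(t)=\max(t,0)$. We put $N=\sum_l m_l$.
- $\bar D:\mathbb R^d\to\mathbb R^k$ is an affine *readout*.
- $\kappa_l=\|\bar V_l\|\|\bar W_l\|$ is the *branch scale*, in spectral norm. The network is *contractive* if $\kappa_l\le\kappa<1$ for all $l$.

The parameters are rationals of at most $\beta$ bits. The learner knows the architecture, $\kappa$ and $\beta$. A query at a rational point $x$ returns $f(x)$ exactly.

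**Normal form.** Put $M_l=I+\frac12\bar V_l\bar W_l$. Since $\sigma(t)=(t+|t|)/2$, we have $T_l=\alpha_l\circ\psi_l$ with

$$\alpha_l(x)=M_lx+\tfrac12\bar V_l\bar b_l,\qquad \psi_l(x)=x+\tfrac12M_l^{-1}\bar V_l|\bar W_lx+\bar b_l|.$$

Let $\pi_l=\alpha_{l-1}\circ\dots\circ\alpha_1$, with linear part $P_l=M_{l-1}\cdots M_1$. Set $\phi_l=\pi_l^{-1}\circ\psi_l\circ\pi_l$ and $D=\bar D\circ\pi_{n+1}$. Then $T_l\circ\pi_l=\pi_{l+1}\circ\phi_l$, so

$$f=D\circ\phi_n\circ\dots\circ\phi_1,\qquad \phi_l(x)=x+V_l|W_lx+b_l|,\tag{2}$$

with $W_l=\bar W_lP_l$ and $V_l=\frac12P_{l+1}^{-1}\bar V_l$. For a contractive network and any diagonal sign matrix $S$,

$$\|P_lV_lSW_lP_l^{-1}\|=\|\tfrac12M_l^{-1}\bar V_lS\bar W_l\|\le\kappa_l.\tag{3}$$

In particular, $I+V_lSW_l$ is invertible. Using $|t|=2\sigma(t)-t$ and again moving affine maps to the readout, we can convert (2) back to the form (1), whatever signs and scales are chosen for the neurons.

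**Patterns and walls.** Let $g=D\circ\phi_n\circ\dots\circ\phi_l$ be a *suffix*, with its blocks renumbered from 1. Neuron $j$ lies in block $l(j)$, has incoming and outgoing weights $w_j,v_j$, and has preactivation $z_j(x)$.

A *pattern* $s$ assigns a sign to each neuron. Replacing every $|z_j|$ by $s_jz_j$ gives affine functions $z_j^s$ and an affine *piece* $g^s$. These agree with $z_j$ and $g$ on the closure of the convex *cell* $\{x:s_jz_j^s(x)>0\text{ for all }j\}$. A *wall* is any hyperplane $\{z_j^s=0\}$. If two patterns differ only at $j$, their pieces differ by a vector multiple of $z_j^s$.

Let $\gamma_s$ be the gradient of the first output, under pattern $s$, with respect to the output of the first block. For a first-block neuron $i$, put

$$B_{i,s}=I+\sum_{l(j)=1,\ j\ne i}s_jv_jw_j^\top .$$

**Genericity.** A network is *generic* if every $M_l$ is invertible and the following hold for every suffix and all patterns $s,s'$.

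- **(G1)** Any $d$ or fewer of the gradients $\nabla z_j^s$ and $\nabla g_1^s,\dots,\nabla g_k^s$ are linearly independent. So are any $d+1$ or fewer of the affine functions $z_j^s$.
- **(G2)** All entries of $\nabla z_j^s$ are nonzero. All $2\times2$ minors of $[\nabla z_j^s,\nabla z_{j'}^{s'}]$ are nonzero, unless $j=j'$ and $s,s'$ agree on the blocks before $l(j)$.
- **(G3)** If $s\ne s'$, then $\nabla g_1^s\ne\nabla g_1^{s'}$.
- **(G4)** Each $B_{i,s}$ is invertible. If $s,s'$ differ at a first-block neuron other than $i$, then $\gamma_{s'}^\top(B_{i,s'}-B_{i,s})B_{i,s}^{-1}v_i\ne0$.

**Theorem 3.1 (The Residual Extraction Theorem).** *Let $f$ be a generic contractive network with $k\ge\min(d,m_l)$ for every $l$. A deterministic algorithm with query access to $f$ outputs a network of the same architecture that equals $f$ on all of $\mathbb R^d$. Its running time is polynomial in $d,k,N,\beta$ and $1/(1-\kappa)$. If $k\ge d$, it recovers each of the maps $\phi_1,\dots,\phi_n,D$.*

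*Proof.* We recover one block at a time. Suppose that we can query a suffix $g=\tilde g\circ\phi$, whose first block $\phi(x)=x+V|Wx+b|$ has $m$ neurons. We use three routines, implemented in Appendix A.

- *Nudging* moves a point slightly into general position with respect to the walls. It can also be done within a given affine subspace.
- *Reading* returns the piece at a point on no wall, or both pieces at a point on exactly one wall.
- *Bisection* works on a line, which the walls cut into finitely many intervals. Given a testable property that is constant on each interval, holds at one point and fails at a later one, it finds an endpoint between them where the property passes from true to false. We can also test the two unbounded intervals, called the *far ends*.

**Step 1: Following a crease.** A *crease* is a point that lies on exactly one wall and has different pieces on its two sides. Let $H=\{z_j^s=0\}$, and let $K$ be the open polyhedron on which the blocks before $l(j)$ have the signs $s$. We claim that

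$$\text{a point of }H\text{ on no other wall is a crease if and only if it lies in }K.\tag{4}$$

On $K$ we have $z_j=z_j^s$, so neuron $j$ switches across $H$, and the pieces differ by (G3). Conversely, some neuron $j'$ vanishes at a crease $x\in H$. For an adjacent pattern $s'$, the wall $\{z_{j'}^{s'}=0\}$ contains $x$ and so equals $H$. By (G2), $j'=j$ and $s'=s$ on the earlier blocks. Thus only $j$ vanishes at $x$, and $x\in K$. This proves (4), and shows that the difference of the two pieces gives an equation for $H$.

We work in a plane through a nudged point, parallel to two coordinate axes. By (G1), at most two neurons vanish at any point of this plane. By (G2), distinct walls meet it in nonparallel lines.

Suppose $i$ and $j$ vanish at $x^*$, with $l(i)\le l(j)$. Near $x^*$, the function $z_i$ is affine, and $z_j$ is affine on each side of $\{z_i=0\}$. Four rays of creases therefore leave $x^*$: two along the wall of $i$, and one ray of $j$ on each side. If $l(i)<l(j)$, the two rays of $j$ lie on different walls, by (G2). Repeated bisection around a small rectangle centered at $x^*$ finds a crease on each ray. We call this *inspecting* $x^*$.

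Given a crease of $j$ on $H$, let $L$ be the line in which $H$ meets the plane. To *follow* the crease in one direction, test whether the far end of $L$ is a crease. If it is not, then by (4) bisection finds the endpoint of the interval $L\cap K$. A neuron from an earlier block vanishes there. Inspection returns a crease of that neuron, identified by its wall occurring twice, and the continuation of the surface of $j$.

**Step 2: Descending to the first block.** Take a nudged line in direction $e_1$. Every first-block neuron changes sign on it, so its far ends have different pieces, and bisection finds a crease.

If the crease belongs to the first block, then $K=\mathbb R^d$, and it continues forever in both directions. Otherwise $L$ crosses the first-block hyperplanes, so $L\cap K$ has an endpoint. We can thus test whether any crease belongs to the first block, and a negative answer supplies a crease from an earlier block. After at most $n-1$ such moves we reach the first block.

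**Step 3: Finding the rest of a block.** We prove a slightly more general statement, which is used again in Section 4.1.

*Let $i$ be a neuron, and let $J=L\cap K$ be a known interval along its surface, as in Step 1. Suppose we can test whether a crease belongs to block $l(i)$. Then $O(dm_{l(i)})$ bisections, inspections and tests find a crease of every other neuron of that block that vanishes on $J$.*

On $K$, the earlier blocks compose to a fixed invertible affine map, with linear part $R$. Define $B_{i,s}$ and $\gamma_s$ for the suffix starting at block $l(i)$. At a crease in $J$, the two gradients of the first output are

$$R^\top\big(B_{i,s}^\top\gamma_s\pm(\gamma_s\cdot v_i)w_i\big).$$

Their half-sum and the first coordinate of their half-difference give, up to a fixed invertible linear map, the *signature*

$$y_s=\big(B_{i,s}^\top\gamma_s,\ \gamma_s\cdot v_i\big)\in\mathbb R^{d+1}.$$

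The other neurons of block $l(i)$ are affine on $J$. They divide it into at most $m_{l(i)}$ *stretches*, with different sign patterns in that block. On the stretch containing pattern $s$, every signature is orthogonal to $(B_{i,s}^{-1}v_i,-1)$, whatever the deeper neurons do. On any other stretch, the inner product with this vector is the nonzero quantity in (G4). Hence

$$\text{a signature in the span of signatures from one stretch comes from that stretch.}\tag{5}$$

Start at the left end of $J$, and let $U$ be the span of the signature there. While the signature at the right end is outside $U$, bisect on membership in $U$ between the current point and the right end. By (5), the left side of the resulting point lies in the current stretch. A second neuron vanishes at that point, and inspection gives one of its creases. Test that crease.

- If it belongs to block $l(i)$, the current stretch has ended. Record the crease, and reset $U$ to the span of the signature just to the right.
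- Otherwise the stretch continues. Add the signature just to the right to $U$, which increases $\dim U$.

Resume just to the right of the point. Each stretch takes at most $d+1$ rounds, and by (5) the procedure stops only in the last stretch. This proves the statement.

Apply it to the first-block line from Step 2, which crosses all the other first-block hyperplanes. We obtain each first-block preactivation up to a nonzero factor. Replacing $(z_i,v_i)$ by $(cz_i,v_i/|c|)$ does not change $\phi$, so we may regard $W$ and $b$ as known.

**Step 4: Outgoing weights when $k\ge d$.** Along a nudged line in direction $e_1$, the first block passes through sign matrices $S_0,S_1,\dots,S_m=-S_0$. Put $B_t=I+VS_tW$.

At the $t$-th crossing no deeper neuron vanishes, so the two Jacobians of $g$ are $G_tB_{t-1}$ and $G_tB_t$ for a common matrix $G_t$. They have rank $d$ by (G1), and so determine $B_{t-1}^{-1}B_t$. Multiplying gives every $B_0^{-1}B_t$. Since $B_0+B_m=2I$,

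$$B_0^{-1}=\tfrac12\big(I+B_0^{-1}B_m\big).$$

We now know every $B_t$. The differences $B_t-B_{t-1}=\pm2v_iw_i^\top$, whose signs are known, give $V$.

**Step 5: Outgoing weights when $m\le k<d$.** Assume that $g$ has more than $d$ neurons. The block $\phi$ is the identity on $Q=\{x:Wx+b=0\}$, which has dimension $d-m$. By (G1), for each pattern the later preactivations restrict to nonconstant, pairwise nonproportional functions on $Q$, whose gradients span a space of dimension $d-m$.

If $x\in Q$ lies on no wall of $\tilde g$, and $G$ is the Jacobian of $\tilde g$ at $x$, then for small $h$

$$g(x+h)=g(x)+Gh+GV|Wh|.$$

The odd part in $h$ gives $G$. The even part gives $GV$, because $W$ has rank $m$. By (G3), $G$ identifies the cell of $\tilde g$ containing $x$.

We now perform a *facet search* from a nudged point $x\in Q$, with cell $C$ and pattern $s$. Choose a basis for the directions in $Q$ parallel to all facets found so far. Test the far ends of the corresponding lines through $x$. If one lies outside $C$, bisect to the exit point. Exactly one neuron $j$ of $\tilde g$ vanishes there, and the Jacobian changes by $c(\nabla\tilde z_j^s)^\top$, where $c\ne0$ and $\tilde z_j$ is its preactivation in $\tilde g$. This gives a new independent facet and a point of the neighboring cell. When no line exits, the normals found span all the normals restricted to $Q$.

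The search thus finds $d-m$ facets. Let $G_0$ be the Jacobian on $C$, and let $G_1,\dots,G_{d-m}$ be those on the neighboring cells. Their joint row space contains the $k\ge m$ rows of $G_0$ and the gradients of $d-m$ distinct neurons. By (G1) for $\tilde g$, it is all of $\mathbb R^d$. The known products $G_tV$ therefore determine $V$.

**Step 6: The last neurons.** Suppose $k<d$ and $g$ has at most $d$ neurons. Their gradients in a cell $C$, with pattern $s$, are independent. A facet search for $g$ in $\mathbb R^d$ therefore finds the wall of every neuron $i$, and the neighboring cell $C_i$ across it. Choose equations $\ell_i$ for these walls that are negative on $C$.

Substitute $|z_i|=s_iz_i+2\sigma(-s_iz_i)$ in each block, and move the affine parts to the readout as in the derivation of (2). This writes $g$ as a network of the form (1) with readout $g^s$ and blocks $x\mapsto x+\sum_iu_i\sigma(\ell_i(x))$, for some vectors $u_i$. Its preactivations $\zeta_j$ and output satisfy

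$$\zeta_j=\ell_j+\sum_i A_{ji}\,\sigma(\zeta_i),\qquad g=g^s+\sum_i c_i\,\sigma(\zeta_i).\tag{6}$$

Here $c_i$ is the Jacobian of $g^s$ applied to $u_i$. Also $A_{ji}=\nabla\ell_j\cdot u_i$ if $l(i)<l(j)$, and $A_{ji}=0$ otherwise.

On $C_i$, the piece is $g^s+c_i\ell_i$ and the walls have equations $\ell_j+A_{ji}\ell_i$. Reading the piece gives $c_i$. A facet search in $C_i$ gives the wall equations up to scale, and expanding them in the independent functions $\ell_j$ gives every $A_{ji}$. By (G2), $A_{ji}\ne0$ exactly when $l(i)<l(j)$, so we also learn the blocks. Finally, solve the linear equations defining $c_i$ and $A_{ji}$ for $u_i$. A solution exists, and by (6) every solution gives a network equal to $g$.

**Step 7: Removing a block.** By (3), the map $x\mapsto y-V_l|W_lx+b_l|$ is a $\kappa$-contraction in the norm $\|P_lx\|$. Thus $\phi_l$ is a bijection, and Appendix A inverts it exactly in polynomial time. Once $\phi_1,\dots,\phi_l$ are known, we query the next suffix as $f\circ\phi_1^{-1}\circ\dots\circ\phi_l^{-1}$.

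If $k\ge d$, we remove all blocks using Step 4 and read $D$. Otherwise every $m_l\le k$. We then remove blocks using Step 5 until at most $d$ neurons remain, and finish with Step 6. Converting the result to the form (1) completes the proof. ∎

### 3.1 Interpretation and genericity

**Genericity from short paths.** Conditions (G1)–(G4) concern exponentially many patterns, but each can be checked on paths through at most two neurons.

**Proposition 3.2.** *There is an absolute constant $C$ with the following property. If the parameters in (1) are drawn independently, each uniformly from its own finite set of at least $2^{C(N+k)}d^C/\delta$ rationals, then the network is generic with probability at least $1-\delta$.*

*Proof.* Treat the normal-form parameters as indeterminates and replace every $v_j$ by $\lambda v_j$. For a fixed pattern the branches are affine, and the expansion of [7, Theorem 3.1] reduces to

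$$\prod_l\Big(I+\lambda\sum_{l(j)=l}s_jv_jw_j^\top\Big)=I+\lambda\sum_js_jv_jw_j^\top+O(\lambda^2).$$

At $\lambda=0$, the preactivations are $w_j\cdot x+b_j$ and the output is $D$. Hence the minors needed for (G1), the entries in (G2), the minors in (G2) with $j\ne j'$, and $\det B_{i,s}$ are nonzero polynomials.

Let $a$ be the gradient of the first coordinate of $D$, and write $[\cdot,\cdot]_{pq}$ for a $2\times2$ minor. The remaining quantities have the following leading terms:

$$\begin{aligned}
\text{(G2), }j=j':&\quad \lambda\sum_{i:\,l(i)<l(j)}(s_i'-s_i)(w_j\cdot v_i)[w_j,w_i]_{pq},\\
\text{(G3)}:&\quad \lambda\sum_j(s_j'-s_j)(a\cdot v_j)\,w_j,\\
\text{(G4)}:&\quad \lambda^2\sum_{j\ne i:\,l(j)=1}(s_j'-s_j)(a\cdot v_j)(w_j\cdot v_i).
\end{aligned}$$

In each sum, some coefficient is nonzero and different summands share no monomial. None of these quantities vanishes identically.

The passage from (1) to (2) has a rational inverse, obtained block by block from $M_l^{-1}=I-P_lV_lW_lP_l^{-1}$. These quantities are therefore also nonzero rational functions of the original parameters. After clearing denominators, genericity follows from the nonvanishing of $2^{O(N+k)}d^2$ nonzero polynomials of degree $\mathrm{poly}(d,N)$.

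By the Schwartz–Zippel lemma [12], a nonzero polynomial of degree $\Delta$ vanishes with probability at most $\Delta/q$ when each variable is drawn independently and uniformly from at least $q$ values. A union bound finishes the proof. ∎

**Exponentially many pieces.** The random bits may lie far beyond the binary point, so a perturbation of size $\rho$ costs only a polynomial in $\log(1/\rho)$. Such a perturbation need not simplify the network.

For example, take $d=n+1$ and let block $l$ add $\frac14|x_l-\theta_l|$ to $x_{l+1}$, so that $\kappa_l=\frac12$. Choose $\theta_l$ to be the midpoint of the range of $x_l$ on the input segment $[0,1]e_1$. As in the sawtooth construction [15], this segment meets $2^n$ cells, and it still does after a perturbation of size $2^{-Cn}$ for a large constant $C$. Theorem 3.1 applies to these networks although their switches cannot be listed efficiently.

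## 4 The impact of the branch scale

We now show that smaller branches reduce the number of outputs needed, and that unrestricted branches make extraction hard.

### 4.1 The impact of small branches on the number of outputs

Write $\sin\angle(a,b)$ for the sine of the angle between the lines spanned by $a$ and $b$. This is a metric on lines. Put $\chi=\max_l\|P_l\|\|P_l^{-1}\|$.

**Theorem 4.1.** *Let $f$ be generic and contractive, with $m_l\ge d$ for all $l$. Suppose that for each $l<n$, any two distinct neurons in blocks $l$ and $l+1$ satisfy*

$$\sin\angle(\bar w_i,\bar w_j)\ge16\,d\,\chi^2\kappa_l.$$

*Then, for every $k\ge1$, a network of the same architecture equal to $f$ can be found deterministically in time polynomial in $d,k,N,\beta$ and $1/(1-\kappa)$.*

*Proof.* Steps 1–3 and 7 hold for every $k$. When a single block remains, (6) holds with $A=0$. We read each $c_i$ at a crease of $i$ and solve for $u_i$. It remains to find $V$ for a suffix starting at a block $l<n$, which we renumber as block 1.

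Put $\mu=\chi\kappa_l$. By (3), $\|VSW\|\le\mu$ for every sign matrix $S$. The incoming weights of the first two blocks are $P_l^\top\bar w_i$ and $P_l^\top M_l^\top\bar w_j$. The matrix $M_l^\top$ moves a line by at most $\kappa_l/2$ in the sine metric, and $P_l^\top$ reduces sines by a factor of at most $\chi$. Hence, for distinct neurons in these blocks,

$$\sin\angle(w_i,w_j)\ge15d\mu.\tag{7}$$

In particular, $\mu\le1/(15d)$.

*Nearly straight curves.* Take a crease of a neuron $j$ beyond block 1. Fix the signs in all blocks after the first at their values near this crease. Then $z_j$ becomes a multiple of $\zeta(x)=a\cdot\phi(x)+c$, with $\|a\|=1$. Every gradient $a'$ of $\zeta$ satisfies $\|a'-a\|\le\mu$.

Let $p$ index the largest coordinate, in absolute value, of the normal at the crease. Then $a_p$ and all the $a_p'$ have the same sign, and have magnitude at least

$$\frac{1-\mu}{\sqrt d}-2\mu\ge\frac1{2\sqrt d}.$$

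For each $q\ne p$, consider a nudged plane through the crease, parallel to $e_p$ and $e_q$. In it, $\{\zeta=0\}$ is a polygonal graph $\Gamma_q$ over the whole $x_q$-axis. It has at most one segment in each first-block cell, and so $O(m^2)$ segments.

Let $i$ be a neuron in block 1 or 2, and put $w=w_i/\|w_i\|$. We claim that

$$\sin\angle(a,w)>6d\mu\quad\Longrightarrow\quad z_i\text{ changes sign on some }\Gamma_q.\tag{8}$$

Every gradient $w'$ of $z_i/\|w_i\|$ is within $\mu$ of $w$. The vectors $a_p'e_q-a_q'e_p$ orient $\Gamma_q$ consistently. The derivative along them is $a_p'w_q'-a_q'w_p'$, which is within $3\mu$ of $a_pw_q-a_qw_p$. Since $\|a_pw-w_pa\|\ge|a_p|\sin\angle(a,w)$, some $q\ne p$ satisfies

$$|a_pw_q-a_qw_p|\ge\frac{\sin\angle(a,w)}{2d}>3\mu.$$

On that curve, $z_i$ is strictly monotone and unbounded in both directions. This proves (8).

*Reaching block 2.* Trace every $\Gamma_q$ in both directions using Step 1. Continue through the known first-block hyperplanes, and stop at any other bend. If $l(j)=2$, no trace stops.

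Suppose $l(j)>2$. Block 2 has at least two neurons, so by (7) and the triangle inequality one of them has $\sin\angle(a,w)\ge7.5d\mu$. By (8), some trace must stop. It then gives a crease in one of the blocks $2,\dots,l(j)-1$. We can therefore test membership in block 2, and descend to it from any later crease.

To find a starting crease, note that a unit block-2 weight has a coordinate of magnitude at least $1/\sqrt d>\mu$. Its neuron changes sign on the corresponding coordinate line through a nudged point. Divide each of the $d$ coordinate lines at the first-block hyperplanes. Some resulting segment has different pieces at its two ends, and bisection there gives a crease beyond block 1.

*Recovering $V$.* From a block-2 crease, apply Step 3 to every segment of its curves $\Gamma_q$. By (7) and (8), this gives a crease of every block-2 neuron, possibly with polynomially many repetitions.

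For each of these creases, fix the scale of $\zeta$ by choosing a local equation, so that $a$ is now some nonzero multiple of $w_j$. Trace its curves. By (7) and (8), together they cross every first-block hyperplane. Across $\{z_i=0\}$, the local equation of $\zeta$ changes by $\pm2(a\cdot v_i)z_i$, with known sign. The old equation and $z_i$ are linearly independent, so the new wall determines both the new equation and $a\cdot v_i$.

We thus obtain $V^\top a$, and then $a=a'-W^\top SV^\top a$ from the gradient $a'$ and signs $S$ at the crease. The block-2 weights span $\mathbb R^d$ by (G1), so these pairs determine $V$. ∎

**Remark 4.2.** Since $(1+t/2)/(1-t/2)\le3^t$ on $[0,1]$, we have $\chi\le3^{\sum_l\kappa_l}$. Suppose the branches are scaled so that $\kappa_l\le c/n$, and the relevant sines are at least $\gamma$. Then the angle condition holds whenever $n\ge16c\,9^c d/\gamma$. Under this scaling, it becomes easier to satisfy as the depth grows.

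### 4.2 The impact of removing the hypotheses

Two standard examples show why genericity and skip connections matter. Without genericity, three neurons in one block can form a narrow triangular bump at a hidden location. Without skip connections, the network $\sigma(\varepsilon-\|x-a\|_1)$ is constant outside a small hidden ball, even after a small perturbation. In both cases the number of queries needed is exponential in the bit length. The remaining hypotheses are needed for computational reasons.

**Theorem 4.3.** *Unless $\mathrm{NP}=\mathrm{RP}$, no deterministic algorithm running in time $\mathrm{poly}(d,k,N,\beta)$ exactly extracts all generic two-block networks in either of the following classes:*

*(a) $k=d$, with no contraction assumption;*

*(b) $k=1$, $m_1,m_2\ge d$ and $\kappa\le\frac12$, with no angle assumption.*

*Proof.* Take a 3-CNF formula on $r$ variables, with three distinct variables per clause. Let $L_c(y)$ be the sum of the literals $\pm y_i$ in clause $c$, and set

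$$h(y)=1-4\sum_i\big||y_i|-1\big|-4\sum_c\sigma(-1-L_c(y)).$$

This is a network with one hidden layer, since $||t|-1|=|t-1|+|t+1|-|t|-1$. It equals 1 at a satisfying assignment $y^*\in\{\pm1\}^r$.

Call an input $(t,y)\in\mathbb R^{1+r}$ *good* if $\operatorname{sign}(y)$ satisfies the formula. If $h(y)>-1$, then $y$ is within $\ell_1$-distance $\frac12$ of $\operatorname{sign}(y)$. A falsified clause would then subtract at least 6 from $h$, so the input is good. Also $h(y)\le1+4r-4\|y\|_1$. Consequently,

$$h(y)\le-\frac{1+\|y\|_1}{2r+2}\quad\text{at every input that is not good.}\tag{9}$$

In each case we build a network on $\mathbb R^{1+r}$, perturb it, and define a *twin* that differs from it only at good inputs. A parameter perturbation of size $\rho$ changes each preactivation by at most $\rho(1+|t|+\|y\|_1)$ times a polynomial in the formula size. By (9), the sign statements below therefore survive when $\rho$ and $\tau$ are sufficiently small inverse polynomials.

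(a) Block 1 replaces $t$ by $h(y)-|t|$. Block 2 has one neuron, which reads this coordinate, and the readout is the identity. That neuron is active only at good inputs, and it is active at $(0,y^*)$ if $y^*$ exists. The twin shifts its outgoing vector by $\tau\ne0$ in one coordinate.

(b) Block 1 adds $\varepsilon h(y)$ to $t$, and contains an extra neuron $z_0=-t$ with outgoing vector zero. Block 2 has $d$ copies of the neuron $z_*=t+\varepsilon h(y)$, each adding $\varepsilon\sigma(z_*)$ to $y_1$. The readout is $y_1$. Both widths are at least $d$, and an inverse-polynomial $\varepsilon$ makes the branch scales less than $\frac14$. Since

$$z_*-2\sigma(-z_0)=\varepsilon h(y)-|t|,$$

the neuron $z_0$ and a copy of $z_*$ are active together only at good inputs. They are all active at $(-\varepsilon/2,y^*)$.

After perturbing, choose a vector $\xi$ close to the unit $t$-direction in the kernel of the readout's linear part. The twin shifts the outgoing vector of $z_0$ by $\tau\xi$. This leaves its direct contribution to the output unchanged. It changes each copy of $z_*$ by a positive multiple of $\tau\sigma(z_0)$, and these copies have positive output coefficients. The twin therefore differs from the network only at good inputs, and does differ at $(-\varepsilon/2,y^*)$.

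In both cases, perturb as in Proposition 3.2, so that the network is generic with probability at least $\frac12$. When it is, each genericity condition has a polynomial witness that is nonzero at $\tau=0$. At most exponentially many values of $\tau$ are therefore excluded, and a generic twin of polynomial bit length exists.

Run the supposed algorithm for its allotted time, with a bound $\beta$ valid for both networks. Accept if it queries a good input. An unsatisfiable formula is never accepted. For a satisfiable formula and a generic network, the algorithm must distinguish the network from its twin, so it must query a good input. Thus 3-SAT is in RP. ∎

## 5 Conclusion

Generic contractive residual networks can be extracted exactly in time polynomial in their depth. It suffices that the output dimension be at least the rank of each branch, or that the blocks be wide and the branches small compared with the angles between neurons. The exponential number of linear pieces is no obstacle, because the first block can be separated from all deeper ones by bends and a linear relation among gradients.

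Our algorithms use exact answers at high precision, and the residual stream has the same dimension as the input. Noisy answers and encoders that increase the dimension remain open. Our lower bounds concern exact recovery, so they also leave open whether all generic residual networks can be learned approximately from queries and samples.

## A Arithmetic details

Call a rational object *short* if its bit length is bounded by a fixed polynomial in $d,k,N,\beta$. The normal-form parameters, and all pieces and walls of all suffixes, are short: they arise from products and inverses of polynomially many matrices. The subspaces, directions and recovered weights used above come from these by linear algebra, so they are short too. These bounds do not depend on how many blocks have been removed.

**Nudging.** General position requires three kinds of affine functions to be nonzero at a point $x$:

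- wall equations $\ell$;
- functions $(\partial_u\ell_1)\ell_2-(\partial_u\ell_2)\ell_1$, which keep the line $x+\mathbb Ru$ away from the intersection of two walls;
- determinants $\det(\partial_p\ell_t,\partial_q\ell_t,\ell_t(x))_{t=1}^3$, which keep a coordinate plane away from the intersection of three independent walls.

We include only functions that are not identically zero. For independent walls, the determinants qualify by (G2). After clearing denominators, all these functions have integer coefficients of magnitude at most $2^\Lambda$, for a known polynomial $\Lambda$.

Put $X=2^{\Lambda+1}$ and $\xi=(1,X,\dots,X^{d-1})$. No nonzero linear part annihilates $\xi$, because its last nonzero term dominates the others. If $x$ has common denominator $\nu$, every nonzero value at $x$ has magnitude at least $1/\nu$. The point $x+X^{-d-1}\xi/\nu$ therefore makes all the functions nonzero and preserves their nonzero signs.

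Within an affine subspace, apply the same construction in short coordinates. To nudge a crease, use a step smaller by a short factor, and then slide along one of the plane's coordinate directions back to the wall.

**Reading.** The same estimate gives a computable neighborhood of $x$ that meets only walls through $x$. Off the walls, $d+1$ queries in this neighborhood determine the piece. On one wall, we read at two nearby points $x\pm\epsilon e_1$. The estimate also supplies the rectangles in Step 1, with corners off the walls, and the increments in Step 5.

**Bisection.** On a line $x+tu$, the parameters of the wall crossings have numerators and denominators bounded by a known $Z$. Its logarithm is polynomial in $\Lambda$ and the lengths of $x$ and $u$. Thus $t=\pm(Z+1)$ are far ends, and distinct crossings are at least $Z^{-2}$ apart. We test slightly to the right of each midpoint to avoid crossings. After $O(\log Z)$ tests, the interval is short enough for continued fractions to recover its unique crossing.

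**Growth of points.** Each point retained between operations comes from an earlier one by a nudge, a similar small step, or the intersection of a line with a wall. Each such operation multiplies the common denominator and $1+\|x\|$ by at most $2^{\mathrm{poly}(d,k,N,\beta)}$. There are $\mathrm{poly}(d,N)$ such operations, so every query has polynomial length.

**Inversion.** The point $\phi_l^{-1}(y)$ is the image of $y$ under the inverse of a short affine map. Its length is therefore polynomially bounded, as is that of each intermediate preimage through several blocks. The iteration in Step 7 contracts by $\kappa$ in a norm within a factor $3^n$ of the Euclidean norm. With rounding at polynomial precision, it gives any required polynomial number of correct bits in $\mathrm{poly}/(1-\kappa)$ steps. Continued fractions then recover the exact preimage.

## References

[1] J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud and J.-H. Jacobsen. Invertible residual networks. ICML, 2019.

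[2] I. A. Canales-Martínez, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, N. Satpute and A. Shamir. Polynomial time cryptanalytic extraction of neural network models. EUROCRYPT, 2024.

[3] N. Carlini, M. Jagielski and I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.

[4] S. Chen, A. Gollakota, A. Klivans and R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS, 2022.

[5] S. Chen, A. Klivans and R. Meka. Efficiently learning one hidden layer ReLU networks from queries. NeurIPS, 2021.

[6] I. Dahlgren, G. L. Marchetti and K. Kohn. Polynomial residual networks are generically identifiable. arXiv:2610.33738, 2026.

[7] B. Dherin and M. Munn. On residual network depth. arXiv:2510.03470, 2025.

[8] A. Daniely and E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. ICLR, 2023.

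[9] H. Lin and S. Jegelka. ResNet with one-neuron hidden layers is a universal approximator. NeurIPS, 2018.

[10] S. Milli, L. Schmidt, A. D. Dragan and M. Hardt. Model reconstruction from model explanations. FAT*, 2019.

[11] D. Rolnick and K. P. Körding. Reverse-engineering deep ReLU networks. ICML, 2020.

[12] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. Journal of the ACM, 27(4), 1980.

[13] M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.

[14] J. Tang, Q. Chen, S. Ding and C. Fang. Beyond overparameterization: Provable learning of input-convex multi-layer polynomial networks with active queries. arXiv:2610.04999, 2026.

[15] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[16] Z. Wang, L. He, C. Lyu and S. B. Cohen. Nonparametric learning of two-layer ReLU residual units. arXiv:2008.07648, 2020.
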